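# Exact Asymptotics of the Affine Subspace Method with the Least-Index Rule on a Gaussian Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**—The affine subspace method (Wolfe's method) for finding a minimum-norm point is studied on a simplex with $n$ independent standard Gaussian vertices in $\mathbb R^n$. If the method starts at the first vertex and always inserts the first violating vertex, the number of iterations divided by $n^{3/2}$ is shown to converge in probability to an explicit constant, approximately $0.08$. If a most violating vertex is inserted, the number of iterations is of order $n$ in probability.

*Keywords:* projection, minimum-norm element, random simplex, least-index rule, average-case complexity.

## 1. INTRODUCTION

Finding the point of least norm in a polytope is a basic subproblem of nonsmooth optimization, classification, and submodular minimization. Even the case of a simplex is important, since linear programming reduces to it in strongly polynomial time [1]. Wolfe's method [2], studied for simplices by Nurminskii [3] as the affine subspace method (ASM), solves the problem by a finite sequence of projections onto affine hulls of faces. Each iteration inserts a vertex that violates the optimality conditions. In [3], this vertex is arbitrary. The experiments reported there on random simplices show convergence that accelerates near the end and is insensitive to scaling, and the dependence of its rate on the dimension is left open.

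Two standard choices are a most violating vertex (Wolfe's rule) and the first violating vertex in the list (the least-index rule of Murty [4] and Bland [5]). On general polytopes, both can require exponentially many iterations [6]. The first exponential example, for another rule, was given in [1]. For Wolfe's rule, a linear rate depending on a condition measure was proved in [7], and this measure was shown in [8] to be polynomially bounded, with high probability, for randomly perturbed simplices.

These estimates do not apply to the least-index rule, which may insert a vertex with an arbitrarily small violation. Nor do the classical probabilistic analyses of pivoting [9–12]. They concern parametric methods, where one can tell whether a basis is visited without following the run. To our knowledge, no polynomial bound was known for ASM with the least-index rule on random simplices of growing dimension.

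This paper finds the exact leading term of the number of iterations for that rule on a Gaussian simplex. The term is $c_*n^{3/2}$, whereas Wolfe's rule needs of order $n$ iterations. Thus the choice left free in [3] changes the exponent of the complexity.

The constant $c_*$ involves Gardner's equation for the perceptron margin [13], justified rigorously in [14]. We rederive that equation by the cavity method [15], and we use sensitivity formulas familiar from incremental learning [16]. The main new work is to control the actual trajectory, which depends on its whole history, to an accuracy finer than $1/n$.

## 2. BASIC NOTIONS AND NOTATION

**Definition 1.** Let $\xi^1,\dots,\xi^n$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $\sigma>0$, $\delta\in\mathbb R$. The convex hull of the points $x^i=(\sigma\xi^i,\delta)$ is called a *Gaussian simplex*. Its minimum-norm point is denoted by $z^*$.

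**Definition 2.** An index set $B$ is a *suitable basis* if the projection of the origin onto $\operatorname{aff}\{x^i,i\in B\}$ has positive barycentric coordinates.

The bases generated by ASM do not depend on $\sigma$ or $\delta$. We therefore work with $a_i=\xi^i/\sqrt n$ and the matrix $A=(a_1,\dots,a_n)$. Degeneracies of probability zero are ignored. The vector of ones is $\mathbf 1$, and $c,C$ denote positive constants that may change from line to line.

An event is *negligible* if its probability decays faster than every power of $n$. We write $Y=\tilde O(M)$ if $|Y|\le M\log^Cn$ outside a negligible event. For vectors, this is meant entrywise. We write $Y=\tilde O_1(M)$ if the expectation of $|Y|$ outside a negligible event is at most $M\log^Cn$. All estimates are uniform in the indices involved.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
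$$\psi(x)=x\Phi(x)+\varphi(x),\qquad Q(x)=(1+x^2)\Phi(x)+x\varphi(x).$$
These are the first two moments of the positive part of an $N(x,1)$ variable. We have $\psi'=\Phi$, $Q'=2\psi$, and $Q(0)=1/2$. For $0<\alpha\le1$, define $\kappa(\alpha)>0$ and $\chi(\alpha)$ by
$$\alpha Q(\kappa)=1,\qquad \chi=1-\alpha\Phi(\kappa)=\alpha\kappa\psi(\kappa).\tag{1}$$

Besides the usual tail bounds for Gaussian sums and matrix norms, we use three facts about a standard Gaussian $n\times p$ matrix $\Xi$.

**(F1)** [17]. For a closed subset $U$ of the unit sphere and a standard Gaussian vector $\xi$, the inequality $\min_U\|\Xi u\|\ge\sqrt{n-1}-\mathbb E\max_U\xi\cdot u-\tau$ holds with probability at least $1-e^{-\tau^2/2}$.

**(F2)** [18, Proposition 10.4]. For $2\le p\le n-4$ and $\tau\le1$, the least singular value of $\Xi$ is below $\tau(n-p+1)/(e\sqrt n)$ with probability at most $\tau^{n-p+1}$.

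**(F3)** [19, Section 3.2]. The matrix $W=\Xi^T\Xi$ has the Wishart law $\mathcal W_p(n,\mathrm{Id})$. Partition it after its first row and column. Given $W_{22}$, the vector $W_{22}^{-1}W_{21}$ is $N(0,W_{22}^{-1})$, and the Schur complement of $W_{22}$ is independent of both. Also, if $W\sim\mathcal W_p(\nu,\Sigma)$ and $M$ is $q\times p$ of rank $q$, then
$$(MW^{-1}M^T)^{-1}\sim\mathcal W_q\big(\nu-p+q,(M\Sigma^{-1}M^T)^{-1}\big).$$

## 3. THE METHOD AND ITS INSERTION RULES

We use the homogeneous form of the problem [20, Chapter 23]:
$$\min_{u\ge0}f(u),\qquad f(u)=\tfrac12\|Au\|^2-\mathbf 1\cdot u,\qquad r(u)=-\nabla f(u)=\mathbf 1-A^TAu.$$
Let $u^B$ minimize $f$ over all vectors supported on $B$, and let $w=Au^B$. Then $\mathbf 1\cdot u^B=\|w\|^2=-2f(u^B)$. The projection of the origin onto $\operatorname{aff}\{a_i,i\in B\}$ is $z=w/\|w\|^2$, and $a_j\cdot z<\|z\|^2$ is equivalent to $r_j>0$. The map $u\mapsto u/(\mathbf 1\cdot u)$ preserves segments and signs when $\mathbf 1\cdot u>0$. Hence ASM takes the following form, in which an index $j$ is called *violated* whenever $r_j>0$.

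**Initialization.** Take a suitable basis $B$ and set $u=u^B$.

**Step 1.** If no index is violated, stop.

**Step 2.** Add a violated index $j$ to $B$. The *least-index rule* takes the smallest such $j$. *Wolfe's rule* takes one with the largest $r_j$.

**Step 3.** Move $u$ along the segment toward $u^B$. If a coordinate falls to zero, delete its index from $B$ and repeat Step 3. On reaching $u^B$, go to Step 1.

An *iteration* is one insertion together with the deletions that follow it. We regard $u$ as moving in continuous time.

**Lemma 1.** *During an iteration with entering index $j$, we have $r_i=0$ for $i\in B\setminus\{j\}$. The coordinate $u_j$ increases, $r_j$ decreases from its initial value $\theta$ to zero, and $f$ decreases strictly, in total by at least $\theta^2/(2\|a_j\|^2)$.*

**Proof.** By induction over the segments, $u^B-u$ is $r_j$ times column $j$ of $(A_B^TA_B)^{-1}$. Thus $u_j$ increases, and $\|A(u^B-u)\|\ge r_j/\|a_j\|$. Traversing a fraction $\tau$ of the segment multiplies the residuals on $B$ by $1-\tau$. It decreases $f$ by
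$$\tfrac12\big(1-(1-\tau)^2\big)\|A(u^B-u)\|^2,$$
which is at least the decrease of $r_j^2/(2\|a_j\|^2)$. Summing over the segments completes the proof. ∎

In particular, no basis recurs. We also note that, if $u\cdot r(u)=u'\cdot r(u')=0$, then
$$\|Au-Au'\|^2=u\cdot r(u')+u'\cdot r(u).\tag{2}$$

## 4. CONVERGENCE ON A GAUSSIAN SIMPLEX

**Theorem 1.** *Let $T$ be the number of iterations of ASM with the least-index rule on a Gaussian simplex, started from the basis $\{1\}$. Then, as $n\to\infty$,*
$$\frac{T}{n^{3/2}}\to c_*=\int_0^1H(\alpha)\,d\alpha\quad\text{in probability},\qquad H(\alpha)=\frac1{\sqrt{2\pi}}\left(\frac{\varphi(\kappa)\sqrt\chi}{\kappa}+\frac{\alpha\varphi(\kappa)^2}{8\chi^{3/2}}\right),$$
*where $\kappa$ and $\chi$ are given by (1). The optimal basis $I^*$ satisfies $|I^*|/n\to\Phi(\kappa(1))$ in probability.*

Numerically, $c_*\approx0.08$ and $\Phi(\kappa(1))\approx0.68$.

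Let $z^k$ be the point of the simplex obtained after $k$ iterations. We measure its relative error by
$$\gamma_k=\frac{\|z^k\|^2-\|z^*\|^2}{\|z^k\|^2-\delta^2}\in[0,1).$$

**Theorem 2.** *For every $\varepsilon>0$, there is $c_\varepsilon>0$ such that, for large $n$, a Gaussian simplex has the following properties with probability at least $1-\varepsilon$.*

(a) *With Wolfe's rule and any initial suitable basis, $\gamma_{k+1}^{1/3}\le\gamma_k^{1/3}-c_\varepsilon/n$ whenever $z^k\ne z^*$. Hence ASM stops within $n/c_\varepsilon$ iterations.*

(b) *With any rule and any initial vertex, $\gamma_k^{1/3}\ge c_\varepsilon(|I^*|-1-k)/n$.*

Both theorems rest on the next two lemmas.

**Lemma 2.** *There are $c_0>0$ and an event $\Omega$ with negligible complement on which*

(i) *$\|A\|\le3$, and $\|Au\|\ge c\|u\|$ for $u\ge0$;*

(ii) *every suitable basis has at most $(1-c_0)n$ elements;*

(iii) *$\|Ad\|\ge c\|d\|$ whenever $d$ has at least $c_0n/5$ zero entries.*

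**Proof.** For the nonnegative part of the sphere, the expectation in (F1) is at most $\sqrt{n/2}$. This gives (i).

If $B$ is suitable, (i) and $\|Au^B\|^2\le\sqrt{|B|}\,\|u^B\|$ give $\|Au^B\|^2\le C|B|$. Every $B'\subset B$ then satisfies $\mathbf 1\cdot u^{B'}=-2f(u^{B'})\le Cn$. For a fixed $B'$ of size $p=\lceil(1-c_0)n\rceil$, (F3) shows that $\mathbf 1\cdot u^{B'}=pn/Y$, where $Y$ is chi-square with $n-p+1$ degrees of freedom. Since
$$\mathbb P(Y\ge p/C)\le2^{(n-p+1)/2}e^{-p/(4C)},$$
a union bound over $B'$ proves (ii) for small $c_0$. Finally, (iii) follows from (F2) with a small constant $\tau$ and a union bound over supports. ∎

Let $\bar u$ be the optimum for the first $m$ vertices. Denote its support by $I$, and put $w=A\bar u$, $\bar r=r(\bar u)$, and $G=A_I^TA_I$. Since $a_i\cdot w\ge1$ for $i\le m$, on $\Omega$ we have
$$cm\le\|w\|^2\le Cm,\quad \|\bar u\|\le C\sqrt m,\quad cm\le|I|\le(1-c_0)n,\quad\|G^{-1}\|\le C.\tag{3}$$

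**Lemma 3.** *The probability that $\Omega$ holds and at least $q$ indices $i\le m$ satisfy $\bar u_i+|\bar r_i|\le x$ is at most $(Cnx/q)^q$.*

**Proof.** We may assume that $x$ is below a small constant. Suppose that all indices of a fixed $q$-element set $S$ satisfy the inequality. Let $u',w',r'$ correspond to the optimum with $S$ removed. By (2) and complementarity,
$$\|w-w'\|^2\le\bar u_S\cdot r'_S=(A_S\bar u_S)\cdot(w-w').$$
Thus $\|w-w'\|\le3x\sqrt q$ and $\|r'_S\|\le10x\sqrt q$.

Given the other columns, $r'_S$ is $N(\mathbf 1,\tau^2\mathrm{Id})$ for some $\tau$. If $10x\le1/2$, its density on this ball is at most $(2\pi\tau^2)^{-q/2}e^{-q/(8\tau^2)}\le C^q$. The ball has volume at most $(Cx)^q$, and there are at most $(en/q)^q$ sets $S$. ∎

**Proof of Theorem 2.** Constants here may depend on $\varepsilon$. Write $u^*,r^*$ for the optimum with $m=n$ and its residual. Sum the bound of Lemma 3 over $q$, with $x=cq/n$. With probability at least $1-\varepsilon$, the event $\Omega$ holds and the $q$th smallest of the numbers $u_i^*+|r_i^*|$ is at least $cq/n$ for every $q$.

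Let $B$ be suitable, $u=u^B$, and $d=u-u^*$. Then
$$\Delta:=f(u)-f(u^*)=\tfrac12\|Ad\|^2+\sum_i|r_i^*|u_i\le Cn.$$
At least $c_0n/2$ indices have $|r_i^*|\ge c$, and the sum of $|d_i|$ over them is at most $C\Delta$. Let $S$ be the half of these indices with the smallest $|d_i|$. Then $\|d_S\|^2\le C\Delta^2/n\le C\Delta$. Applying Lemma 2(iii) to $d-d_S$ gives $\|d\|^2\le C\Delta$. For $D=I^*\setminus B$, we obtain
$$c|D|^3/n^2\le\|u_D^*\|^2\le C\Delta.\tag{4}$$
The relative error is $\gamma=\Delta/|f(u^*)|$, and $|f(u^*)|$ is of order $n$ by (3). Since $|B|\le k+1$ after $k$ iterations from a vertex, (4) proves (b).

For $\theta=\max_jr_j(u)$, convexity and (4) give
$$\Delta\le r(u)\cdot u^*\le\theta|D|^{1/2}\|u_D^*\|\le C\theta n^{1/3}\Delta^{2/3}.$$
Hence $\theta\ge c\gamma^{1/3}$, and Lemma 1 yields $\gamma_{k+1}\le\gamma_k-c\gamma_k^{2/3}/n$. Concavity of the cube root proves (a). ∎

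## 5. ONE PHASE OF THE LEAST-INDEX RULE

The least-index rule solves the problem for the first $m$ vertices before it inserts any later vertex. *Phase $m$* is the passage from this optimum to the optimum for $m+1$ vertices. Let $T_m$ be its number of iterations, so that $T=\sum_{m<n}T_m$.

Throughout this section, $n/(2\log^2n)\le m<n$. In the notation of (3), put
$$J=\{1,\dots,m\}\setminus I,\qquad\chi=1-|I|/n,\qquad s=(\chi n)^{-1/2},\qquad y_i=\chi\bar u_i+\bar r_i.$$
Here $\chi$ is random. It will turn out to be close to $\chi(m/n)$. Give the new vertex the label $0$, and set $J_0=J\cup\{0\}$ and $\theta=1-a_0\cdot w$. Outside a negligible event, $|\theta|\le\log n$.

If $\theta\le0$, then $T_m=0$, so assume $\theta>0$. The new vertex enters first. It does not leave during the phase, because $f$ stays below $f(\bar u)$.

### 5.1. The tableau

For the moving point $u$ and $1\le i\le m$, define
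$$h_i=\frac{\chi u_i+r_i}{\theta},\qquad v_i=\begin{cases}r_i/\theta,&i\in I,\\ \chi u_i/\theta,&i\in J,\end{cases}\qquad\lambda=\frac{\chi u_0}{\theta},\qquad b_i=\frac{y_i}\theta.$$
Thus $b_i>0$ on $I$ and $b_i<0$ on $J$. Let $P$ project onto the orthogonal complement of the range of $A_I$, and put
$$E=\begin{pmatrix}\mathrm{Id}-\chi G^{-1}&-G^{-1}A_I^TA_{J_0}\\ A_{J_0}^TA_IG^{-1}&\mathrm{Id}-\chi^{-1}A_{J_0}^TPA_{J_0}\end{pmatrix}.$$
Write $t_i=E_{i0}$, $t_i'=E_{0i}=\pm t_i$, and $\omega=1-E_{00}$. Eliminating $u_I$ from $r=\mathbf 1-A^TAu$ gives
$$h_i=b_i+\lambda t_i+\sum_{j=1}^mE_{ij}v_j,\qquad r_0/\theta=1+t'\cdot v-\omega\lambda.\tag{5}$$

Fix a sufficiently large constant $K$, and let
$$R=\{1\le i\le m:|y_i|\le n^{-1/2}\log^Kn\}.$$
By Lemma 3, $|R|=\tilde O(n^{1/2})$. Let $\mathcal G$ be the sigma-field generated by $I$, $\bar u$, $\bar r_J$, and $\theta$.

**Lemma 4.** (a) *For all $i$ and all $j\in R\cup\{0\}$, $E_{ij}=\tilde O(n^{-1/2})$, with a logarithmic exponent independent of $K$.*

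(b) *For distinct $i,j\in R\cup\{0\}$, we have $E_{ij}=Z_{ij}+\tilde O(n^{-3/4})$. Here $Z_{ii}=0$, $Z_{ji}=\pm Z_{ij}$, and, given $\mathcal G$, the entries $Z_{ij}$ with $i<j$ are independent $N(0,s^2)$.*

(c) *There is $\hat\omega=\omega+\tilde O(n^{-3/4})$ with the following property. Given the sigma-field $\mathcal F$ generated by $a_1,\dots,a_m,\theta,\hat\omega$, the vector $t_R$ is Gaussian with mean $\tilde O(n^{-3/2})$ and covariance $s^2(\mathrm{Id}+M)$, where $\|M\|=\tilde O(n^{-1/4})$.*

**Proof.** For fixed $I$, optimality means that $\bar u_I=G^{-1}\mathbf 1>0$ and $\bar r_J<0$. Given $A_I$, the law of $(\bar r_J,\theta)$ depends only on $\|w\|^2=\mathbf 1\cdot\bar u$. Therefore the law of $G$ given $\mathcal G$ is its Wishart law conditioned only on $G^{-1}\mathbf 1$. Moreover, given $\mathcal G$ and $A_I$, the components of $a_j$, $j\in J_0$, orthogonal to $w$ retain their independent Gaussian laws.

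Let $p=|I|$. Apply (F3) to $W=nG$ in an orthonormal basis beginning with $\mathbf 1/\sqrt p$. Fixing $\bar u$ amounts to fixing $d=W_{22}^{-1}W_{21}$ and the Schur complement. By Bayes' formula, this multiplies the density of $W_{22}$ by a constant times $(\det W_{22})^{1/2}e^{-d^TW_{22}d/2}$. Its conditional law is thus $\mathcal W_{p-1}(n+1,(\mathrm{Id}+dd^T)^{-1})$. Block inversion gives
$$G^{-1}-\bar u\bar u^T/\|w\|^2=n\operatorname{diag}(0,W_{22}^{-1}).$$
The last part of (F3) now shows, in the original coordinates, that for $S\subsetneq I$,
$$\Big(G^{-1}-\frac{\bar u\bar u^T}{\|w\|^2}\Big)_{SS}=n\,\Gamma_{SS}^{1/2}V^{-1}\Gamma_{SS}^{1/2},\qquad\Gamma=\mathrm{Id}-\frac{\bar u\mathbf 1^T+\mathbf 1\bar u^T}{\|w\|^2}+\frac{p\,\bar u\bar u^T}{\|w\|^4},\tag{6}$$
where $V$ is standard Wishart with $\chi n+|S|+2$ degrees of freedom.

Given also $A_I$, the vectors $G^{-1}A_I^Ta_j$, $j\in J_0$, are independent Gaussians with
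$$\text{mean }\ \bar u(1-\bar r_j)/\|w\|^2,\qquad\text{covariance }\ n^{-1}\big(G^{-1}-\bar u\bar u^T/\|w\|^2\big).\tag{7}$$
The vectors $Pa_j$ are independent of these and of each other. They are $N(0,\mathrm{Id}/n)$ in a space of dimension $\chi n$.

By (3), $\bar u_i/\|w\|^2$ and $|1-\bar r_i|/\|w\|^2$ are at most $Cn^{-1/2}\log n$, and $\|\Gamma\|\le C$. Part (a) follows from (6) with $S=\{i,j\}$, from (7), and from the law of $Pa_j$. The terms that depend on $K$ are only $\tilde O(n^{-1})$.

For (b), consider a standard Wishart matrix $V$ of size $\tilde O(n^{1/2})$ with $\nu=\chi n+\tilde O(n^{1/2})$ degrees of freedom. Gram–Schmidt orthogonalization gives $V/\nu=LL^T$. The triangular matrix $L$ has independent $N(0,1/\nu)$ entries below the diagonal, and $L_{ii}=1+\tilde O(n^{-1/2})$. For $j<i$, we have $\sum_{k<j}L_{ik}L_{jk}=\tilde O(n^{-3/4})$. Thus $Y=V/\nu-\mathrm{Id}$ has the form required in (b), its diagonal is $\tilde O(n^{-1/2})$, and $\|Y\|=\tilde O(n^{-1/4})$.

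The off-diagonal entries of $Y^2$ are $\tilde O(n^{-3/4})$. Indeed, this holds for the Gaussian approximation of $Y$, and the approximation costs $\tilde O(n^{1/2}n^{-1/2}n^{-3/4})$. The Neumann series then gives $(V/\nu)^{-1}=-Y+\tilde O(n^{-3/4})$ off the diagonal. On $I\cap R$, both $\Gamma-\mathrm{Id}$ and $\bar u\bar u^T/\|w\|^2$ have norm $\tilde O(n^{-1})$. This proves (b) for the two diagonal blocks of $E$.

On $I\cap R$, the covariance in (7) is $s^2(\mathrm{Id}+M)$ with $\|M\|=\tilde O(n^{-1/4})$. For $j\in(J\cap R)\cup\{0\}$, the mean is $\tilde O(n^{-3/2})$. Centering and multiplying by $(\mathrm{Id}+M)^{-1/2}$ changes each entry by $\tilde O(n^{-3/4})$. It produces the remaining entries of $Z$, independent of the two diagonal blocks.

For (c), condition first on $a_1,\dots,a_m,\theta$. The vector $t_{I\cap R}$ is described by (7). The vector $t_{J\cap R}$ is independent of it and centered, and its covariance is the corresponding block of $s^2(\mathrm{Id}-E)$. In $\omega=\|Pa_0\|^2/\chi$, replace the squared projection of $Pa_0$ onto $\operatorname{span}\{Pa_j:j\in J\cap R\}$ by its mean. The result $\hat\omega$ is conditionally independent of $t_R$ and differs from $\omega$ by $\tilde O(n^{-3/4})$. ∎

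Unless stated otherwise, vectors are now restricted to $R$, and $E,Z$ denote their $R\times R$ blocks. Lemma 4 gives $\|E\|=\tilde O(n^{-1/4})$. Two consequences will be used repeatedly.

*Stability.* Let $\Psi$ act coordinatewise by 1-Lipschitz functions. The equation $g=d+E\Psi(g)$ has a unique solution, by contraction. Solutions for $d$ and $d'$ satisfy $\|g-g'\|\le2|R|^{1/2}\|d-d'\|_\infty$. Substituting this into the equation gives $\|g-g'\|_\infty\le\tilde O(1)\|d-d'\|_\infty$. Therefore
$$h=d'+E(\Psi(h)+e)\quad\Longrightarrow\quad h=g+\tilde O\big(\|d-d'\|_\infty+n^{-1/2}\|e\|_1\big).\tag{8}$$

*Counting.* For $S\subset R$, let $\mathcal F_S$ be generated by $\mathcal F$ and $t_{R\setminus S}$. Given $\mathcal F_S$, the density of $t_S$ is at most $(C\sqrt n)^{|S|}$. Suppose that $N$ indices of $R$ have some property. Suppose also that, outside one negligible event, all members of a $q$-element set $S$ can have it only if $t_S$ lies in an $\mathcal F_S$-measurable cube of side $\eta$. Then, with that event discarded,
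$$\mathbb E\Big[\binom Nq\,\Big|\,\mathcal F\Big]\le(C|R|\sqrt n\,\eta)^q.\tag{9}$$
For $q=\lceil\log^2n\rceil$ and $\eta\ge1/n$, Markov's inequality and $\binom Nq\ge(N/q)^q$, valid for $N\ge q$, give $N=\tilde O(n\eta)$.

### 5.2. A first approximation of the trajectory

Call the first iteration of the phase *stage 0*. For $1\le l\le m$, *stage $l$* follows stage $l-1$ and lasts until none of $1,\dots,l$ is violated at Step 1. It is either empty or begins with the insertion of $l$, and only indices at most $l$ enter during it. Let $h^l$ be the value of $h$ at the end of stage $l$.

Define
$$\Psi_i^l(x)=\begin{cases}\min(x,0),&i\in I,\\ \max(x,0),&i\in J,\ i\le l,\\ 0,&i\in J,\ i>l.\end{cases}$$
Lemma 1 and continuity of the path give three properties.

**(P1)** $|v_i|\le|h_i|$, and $v_i\ne0$ only if $h_i$ has vanished earlier in the phase.

**(P2)** $h_i$ vanishes when $i$ leaves the basis. It also vanishes between any moment when $i$ is not violated and any later moment when it is.

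**(P3)** In stage $l$, $v=\Psi^l(h)+e$. Here $e_i\ne0$ only for violated indices with $i\in I$ or $i\le l$, and then $|e_i|\le h_i$.

Put $\beta^\lambda=b/\lambda+t$ and $\beta=b+t$. We consider the pairs $(\lambda,0)$ with $0<\lambda\le2$ and $(1,l)$ with $1\le l\le m$. For these, define $g^{\lambda,l}$ by
$$g^{\lambda,l}=\beta^\lambda+E\Psi^l(g^{\lambda,l}).\tag{10}$$
For $i\in I\cap R$, let $\mu_i^l$ be the infimum of $g_i^{\lambda,l'}$ over the pairs with $\lambda\le1$ and $l'\le l$. This running minimum will record which indices have been deleted.

**Lemma 5.** *Uniformly over these pairs, $g^{\lambda,l}=\beta^\lambda+\tilde O(n^{-3/4})$. For any given $\eta\in[n^{-1},n^{-1/2}]$, each of $\beta^\lambda$, $g^{1,l}$, and $\mu^l$ has $\tilde O(n\eta)$ entries in $[-\eta,\eta]$.*

**Proof.** Let $\tilde t=(Z_{i0})_{i\in R}$. Since $\Psi^l(b/\lambda)=0$, the vector $\Psi^l(b/\lambda+\tilde t)$ has entries $\tilde O(n^{-1/2})$. Given $\mathcal G$, it is independent of $Z$, so its product with $Z$ is $\tilde O(n^{-3/4})$. Replacing $Z$ by $E$ and $\tilde t$ by $t$ costs the same amount. Hence $E\Psi^l(\beta^\lambda)=\tilde O(n^{-3/4})$, and (8) proves the first assertion. The count for $\beta^\lambda$ follows directly from (9).

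For uniformity in $\lambda$, truncate the entries of $b/\lambda$ to $[-1,1]$. This changes neither $\Psi^l(\beta^\lambda)$ nor the count. The truncated entries are monotone in $\lambda$, so a $\mathcal G$-measurable net of polynomial size approximates them within $n^{-2}$.

For $|S|\le\lceil\log^2n\rceil$, let $\Psi^{l,S}$ be $\Psi^l$ with its coordinates in $S$ replaced by zero. Define $g^{\lambda,l,S}$ and $\mu^{l,S}$ accordingly. Since $\Psi^l(g^{\lambda,l})=\tilde O(n^{-1/2})$, (8) gives
$$g^{\lambda,l,S}=g^{\lambda,l}+\tilde O(n^{-1}),\qquad\mu^{l,S}=\mu^l+\tilde O(n^{-1}),\tag{11}$$
simultaneously for all $S$. The entries of the modified vectors outside $S$ are $\mathcal F_S$-measurable. Each entry $i\in S$ is $t_i$ plus an $\mathcal F_S$-measurable quantity. The remaining counts follow from (9). ∎

**Lemma 6.** *Outside a negligible event, no index $1\le i\le m$ outside $R$ enters or leaves the basis. Throughout the phase, $v=\tilde O(n^{-1/2})$, and*
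$$h/\lambda=g^{\lambda,0}+\tilde O(n^{-1})\ \text{ in stage }0,\qquad h=g^{1,l}+\tilde O(n^{-1})\ \text{ in stage }l\ge1.\tag{12}$$
*From the end of stage 0 onward, $\lambda=1+\tilde O(n^{-1/2})$. Also from then on, the error in (P3) satisfies $\|e\|_1=\tilde O(n^{-1/2})$, and $e_i\ne0$ with $i\ne l$ implies $\beta_i=\tilde O(n^{-3/4})$.*

**Proof.** Put $\eta=n^{-2/3}$. Consider the maximal initial time interval on which $v$ is supported on $R$, $\lambda\le2$, and $\|Ev\|_\infty\le\lambda\eta$. It has positive length, because $v=0$ for some time at the start. We show that all three conditions hold there with room to spare.

Let $L$ denote powers of $\log n$ whose exponents do not depend on $K$. By (5) and (P1), $v_i\ne0$ implies that $|y_i|$ and $|v_i|$ are at most $Ln^{-1/2}$. Lemma 3 then gives $\|v\|_1\le L$. By Lemma 4(a), $|\theta h_i-y_i|\le Ln^{-1/2}$ for all $1\le i\le m$. If $K$ is large, no $h_i$ with $i\notin R$ can vanish.

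Next, $t'\cdot v$ and $\omega-1$ are $\tilde O(n^{-1/2})$. We have $r_0\ge0$ in stage 0 and $r_0=0$ from its end onward. By (5), $\lambda$ increases from $0$ to $1+\tilde O(n^{-1/2})$ in stage 0 and remains $1+\tilde O(n^{-1/2})$ afterward.

It remains to estimate $e$. In stage 0, a violated $i\in I$ had $h_i=0$ at some $\lambda'\le\lambda$. Since $b_i>0$, we get $\beta_i^\lambda\le\beta_i^{\lambda'}\le\eta$. Since now $h_i>0$, we also have $\beta_i^\lambda\ge-\eta$. Thus $h_i\le2\lambda\eta$, and Lemma 5 gives $\|e\|_1/\lambda=\tilde O(n\eta^2)$.

From the end of stage 0 onward, $\|h-\beta\|_\infty\le2\eta$. Let $i\ne l$ have $e_i\ne0$. By (P2), either $h_i$ vanished during this period, or $i\in I$ and $h_i$ vanished in stage 0. In both cases $\beta_i\le2\eta$, in the second by the preceding argument. Together with $h_i>0$, this gives $|\beta_i|\le2\eta$ and $h_i\le4\eta$. Also, $e_l=\tilde O(n^{-1/2})$. Hence $\|e\|_1=\tilde O(n\eta^2+n^{-1/2})$.

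By (8) and positive homogeneity of $\Psi^l$, the relations (12) hold with error $\tilde O(n^{1/2}\eta^2+n^{-1})=\tilde O(n^{-5/6})$. Lemma 5 now gives $\|Ev\|_\infty/\lambda=\tilde O(n^{-3/4})$, which is smaller than $\eta$. So the interval covers the whole phase. Repeating the estimate of $e$ with $\eta=n^{-3/4}\log^Cn$ proves the remaining claims. ∎

### 5.3. Accounting for the history

One insertion after stage 0 typically moves $h$ by about $1/n$, so (12) is too coarse for counting iterations. The error at the end of stage $l$ comes from deleted indices $i>l$ that are violated again but cannot yet return. The next lemma takes them into account.

**Lemma 7.** *For $0\le l\le m$ and $S\subset R$ with $|S|\le\lceil\log^2n\rceil$, there are $\mathcal F_S$-measurable $\hat\lambda=1+\tilde O(n^{-1/2})$ and $\zeta_i=\tilde O(n^{-3/4})$ such that*
$$h_i^l=b_i+\hat\lambda t_i+\zeta_i+\tilde O\Big(n^{-5/4}+n^{-1/2}\max_{j\in S}|h_j^l|\Big),\qquad i\in S.\tag{13}$$
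*The exceptional event is the same for all $S$.*

**Proof.** All quantities are taken at the end of stage $l$. By Lemmas 5 and 6, $h=\beta+\tilde O(n^{-3/4})$ and $\|v-\Psi^{l,S}(\beta)\|_1=\tilde O(n^{-1/4})$. Thus (5) and Lemma 4(c) show that the $\mathcal F_S$-measurable number
$$\hat\lambda=\big(1+t'\cdot\Psi^{l,S}(\beta)\big)/\hat\omega$$
satisfies $\lambda=\hat\lambda+\tilde O(n^{-3/4})$.

Let $i\in I\cap R$ and $i>l$. If $i$ has left the basis, it has not returned. By (8), $\lambda g^{\lambda,0}$ is Lipschitz in $\lambda$ with constant $\tilde O(n^{-1/2})$. The difference between $1$ and the final value of $\lambda$ in stage 0 therefore contributes only $\tilde O(n^{-1})$. Consequently, (11) and (12) give the following for $\eta=n^{-1}\log^Cn$ with $C$ large.

- If $\mu_i^{l,S}>\eta$, then $h_i$ has always been positive. So $i$ is in the basis and $v_i=0$.
- If $\mu_i^{l,S}<-\eta$, then $h_i$ has been negative. So $i$ has left the basis and $v_i=h_i$.

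By Lemma 5, only $\tilde O(1)$ indices fall under neither case. They satisfy $h_i\le\tilde O(n^{-3/4})$, because $\mu_i^l\ge\beta_i-\tilde O(n^{-3/4})$.

Obtain $\hat\Psi$ from $\Psi^{l,S}$ by using the identity function in each coordinate $i\in I\setminus S$ with $i>l$ and $\mu_i^{l,S}<0$. This map is $\mathcal F_S$-measurable. No index at most $l$ is violated, so $v-\hat\Psi(h)$ is supported on $S$ and on the undecided indices. At the latter, its absolute value is at most $\max(h_i,0)$. Thus
$$\|v-\hat\Psi(h)\|_1=\tilde O\big(n^{-3/4}+\|v_S\|_\infty\big).$$

Let $\hat g=b+\hat\lambda t+E\hat\Psi(\hat g)$ and $\zeta=E\hat\Psi(\hat g)$. The equations outside $S$ involve neither $t_S$ nor $\hat g_S$, so $\zeta$ is $\mathcal F_S$-measurable. By (8),
$$h=\hat g+\tilde O(n^{-5/4}+n^{-1/2}\|v_S\|_\infty),$$
which gives (13) by (P1). This error is also $\tilde O(n^{-1})$. Comparison with $h=\beta+\tilde O(n^{-3/4})$ then bounds $\zeta$. ∎

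Call stage $l\in R$ *regular* if all entries of $h^{l-1}$ and $h^l$ exceed $n^{-9/8}$ in absolute value.

**Lemma 8.** *Every stage has $\tilde O(1)$ iterations, so $T_m=\tilde O(n^{1/2})$. There are $\tilde O_1(n^{3/8})$ irregular stages. Outside a negligible event, a nonempty regular stage $l\in J$ has exactly*
$$1+\#\{i\in R:\ i<l,\ -E_{il}\beta_l<h_i^{l-1}<0\}\tag{14}$$
*iterations.*

**Proof.** By Lemma 7, (9) applies to the property $|h_i^l|\le n^{-9/8}$, with cubes of side $Cn^{-9/8}$. Taking $q=1$ and summing over the stages in $R$ bounds the number of irregular stages. Taking $q=\lceil\log\log n\rceil$ shows that, outside a negligible event, fewer than $q$ indices have this property for each $l$.

Consider a nonempty stage $l\ge1$. At its start, $u$ is optimal among nonnegative vectors supported on $B\cup\{1,\dots,l-1\}$. Since $f$ decreases strictly, $l$ cannot leave the basis during the stage. By (P2), (12), and Lemma 5, all other indices that enter or leave lie in a set of size $\tilde O(1)$. On that set, $h_i=\tilde O(n^{-1})$ throughout the stage.

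Let $\Delta$ denote changes since the start of the stage. By (12), $\Delta h=\tilde O(n^{-1})$. Let $F$ be the diagonal zero-one matrix marking the indices $j\ne l$ whose membership in $B$ at the start of the stage differs from their membership in $I$. Apart from coordinate $l$, we have $\Delta v=F\Delta h$ up to an error of $\ell_1$ norm $\tilde O(n^{-1})$. In particular, $\|\Delta v\|_1=\tilde O(n^{-1/2})$, and (5) gives $\Delta\lambda=\tilde O(n^{-1})$ and
$$\Delta h=E_{\cdot l}\Delta v_l+EF\Delta h+\tilde O(n^{-3/2}).\tag{15}$$

We claim that $(EFE)_{il}=\tilde O(n^{-3/4})$ for $i\ne l$. Let $\tilde F$ mark the nonzero entries of $\Psi^l(b+\tilde t)$, with $\tilde t$ as in Lemma 5. By Lemmas 5 and 6, $F$ and $\tilde F$ differ only at $l$ and at the $\tilde O(n^{1/4})$ indices with $\beta_j=\tilde O(n^{-3/4})$. Each of these contributes $\tilde O(n^{-1})$. Replacing $E$ by $Z$ costs $\tilde O(n^{-3/4})$. Given $\mathcal G$, the matrix $\tilde F$ is independent of $Z$, so $\sum_jZ_{ij}\tilde F_{jj}Z_{jl}=\tilde O(n^{-3/4})$. This proves the claim.

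Substitute (15) into itself and use $\|EFEF\Delta h\|\le\|E\|^2\|\Delta h\|=\tilde O(n^{-5/4})$. We obtain
$$\Delta h_i=E_{il}\Delta v_l+\tilde O(n^{-5/4}),\qquad i\ne l.\tag{16}$$

After the first iteration of the stage, $v_l$ equals $h_l$ or $0$, so it varies by $\tilde O(n^{-1})$. From then on, $h_i=h_i^l+\tilde O(n^{-5/4})$ for $i\ne l$. An index with $|h_i^l|>n^{-9/8}$ can therefore no longer leave the basis, and it enters at most once. There are $\tilde O(1)$ such entries. Between them, the bases differ in fewer than $q$ fixed indices and do not recur, so at most $2^q\le2\log n$ iterations occur. This proves the first assertion.

Finally, let the stage be regular and $l\in J$. Then $v_l$ increases monotonically during the first iteration. By (16), each $h_i$ with $i\ne l$ stays within $\tilde O(n^{-5/4})$ of the interval between $h_i^{l-1}$ and $h_i^l$. The indices that enter after $l$ are thus exactly those $i<l$ with $h_i^{l-1}<0<h_i^l$, once each. At the end of the stage, $\Delta v_l=\beta_l+\tilde O(n^{-3/4})$. Formula (16) and regularity give (14). ∎

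## 6. COUNTING THE ITERATIONS

We need the distribution of the numbers $y_i$, including its behavior on the scale $n^{-1/2}$. Let $m\ge n/\log^2n$, $\alpha=m/n$, and $\kappa=\sqrt n/\|w\|$. Let $\pi_\kappa$ be the law $N(1,\kappa^{-2})$. It is the law of $\theta$ given the first $m$ vertices. By (3), $c\le\kappa\le C\log n$ on $\Omega$.

**Lemma 9.** *For a given $\ell$ with $n^{-1/2}\le\ell\le\log^2n$,*
$$\sup_\Lambda\big|\#\{i\le m:y_i\in\Lambda\}-m\pi_\kappa(\Lambda)\big|=\tilde O_1(n^{5/6}\ell),$$
*where $\Lambda$ ranges over the subintervals of $[-\ell,\ell]$. Moreover, $\kappa-\kappa(\alpha)$ and $\chi-\chi(\alpha)$ are $\tilde O_1(n^{-1/6})$.*

**Proof.** Suppose that a vertex with residual $\theta$ is added to a solved problem. By Lemma 6, $\chi$ changes by $\tilde O(n^{-1/2})$, and the new vertex receives the value $y=\theta(1+\tilde O(n^{-1/2}))$. This is also true for $\theta\le0$. By (2) and convexity, $\|w'-w\|^2$ and $\|w'\|^2-\|w\|^2$ lie in $[0,C\theta^2]$, where $w'$ corresponds to the new optimum. Thus $\kappa$ changes by $\tilde O(n^{-1})$.

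The optimum does not depend on the order of the vertices. Remove vertices 1 and 2, and let $\theta_1,\theta_2$ be their residuals at the optimum of the rest. These are conditionally independent with law $\pi_{\kappa'}$, where $\kappa'=\kappa+\tilde O(n^{-1})$. Adding vertex 1 changes the residual of vertex 2 by $\tilde O(n^{-1/2}|\theta_1|)$, since $a_2$ is independent of that step. Adding the two vertices in either order, we find
$$y_i=\theta_i+\tilde O\big(n^{-1/2}(|\theta_1|+|\theta_2|)\big),\qquad i=1,2.$$

The densities involved are $\tilde O(1)$. For a fixed interval $\Lambda$, it follows that
$$\mathbb P(y_1,y_2\in\Lambda)=\mathbb E\,\pi_\kappa(\Lambda)^2+\tilde O(n^{-1/2}\ell^2).$$
Removing only vertex 1 gives the same expression for $\mathbb E[1_{\{y_1\in\Lambda\}}\pi_\kappa(\Lambda)]$, and shows that $\mathbb P(y_1\in\Lambda)=\tilde O(\ell)$. By exchangeability, the discrepancy for $\Lambda$ has second moment $\tilde O(n\ell+n^{3/2}\ell^2)=\tilde O(n^{3/2}\ell^2)$.

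Apply this to $[-\ell,x]$ at $M$ equally spaced points $x$. By monotonicity, the supremum is $\tilde O_1(M^{1/2}n^{3/4}\ell+n\ell/M)$. The choice $M=\lceil n^{1/6}\rceil$ proves the first assertion.

Outside a negligible event, all $y_i$ lie in $[-\log^2n,\log^2n]$. The number of positive $y_i$ is $(1-\chi)n$, and their sum is $\chi\|w\|^2=\chi n/\kappa^2$. Hence
$$1-\chi=\alpha\Phi(\kappa)+\tilde O_1(n^{-1/6}),\qquad\chi=\alpha\kappa\psi(\kappa)+\tilde O_1(n^{-1/6}).$$
Adding gives $\alpha Q(\kappa)=1+\tilde O_1(n^{-1/6})$. Since $Q'\ge2\varphi(0)$ on $[0,\infty)$, the lemma follows. ∎

**Proof of Theorem 1.** The assertion about $|I^*|$ is Lemma 9 with $m=n$.

*Early phases.* Let $B=\{1,\dots,m\}$ with $m\le1+n/\log^2n$. The coefficient $u_i^B$ has the sign of $1-a_i\cdot Au^{B\setminus\{i\}}$. Given the other vertices, the scalar product is a centered Gaussian. By Lemma 2(iii), its variance is at most $C/\log^2n$ outside a negligible event. Thus, outside a negligible event, all these bases are suitable and each phase with $m<n/\log^2n$ has one iteration.

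*The conditional mean of a later phase.* Let $m\ge n/\log^2n$, $\theta>0$, and $\bar T_m=\min(T_m,n)$. By Lemma 8, $\bar T_m=T_m$ outside a negligible event. By Lemmas 5 and 6, apart from $\tilde O(n^{1/4})$ exceptions, stage $l$ is nonempty exactly when $l\in J\cap R$ and $\beta_l>0$. For such $l$, the quantity (14) is $\tilde O(1)$ even if the stage is irregular, by (12) and Lemma 5. Thus, with $l\in J\cap R$ and $i\in R$ in all sums,
$$\bar T_m=\sum_l1_{\{\beta_l>0\}}\Big(1+\sum_{i<l}1_{\{-E_{il}\beta_l<h_i^{l-1}<0\}}\Big)+\tilde O_1(n^{3/8}).\tag{17}$$
Both $\bar T_m$ and the sum are polynomially bounded, so negligible events do not affect the conditional expectations below.

Fix $i<l$ and condition on $\mathcal F_{\{i\}}$, which determines $E_{il}$ and $\beta_l$. By Lemma 4(c), the conditional variance of $t_i$ is $s^2(1+\tilde O(n^{-1/4}))$. Its conditional mean is $\tilde O(n^{-3/4})$, since given $\mathcal F$ that mean is Gaussian with variance $\tilde O(n^{-3/2})$. The variable $b_i+\hat\lambda t_i+\zeta_i$ in (13) therefore has conditional density
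$$s^{-1}\varphi(b_i/s)+\tilde O(n^{1/4})$$
within distance $\tilde O(n^{-1})$ of zero. In that range, the error in (13) is $\tilde O(n^{-5/4})$. So, when $\beta_l>0$, the inner event in (17) has conditional probability
$$E_{il}^+\,\beta_l\,s^{-1}\varphi(b_i/s)+\tilde O(n^{-3/4}),$$
where $x^+=\max(x,0)$. Also,
$$\mathbb P(\beta_l>0\mid\mathcal F)=\Phi(b_l/s)+\tilde O(n^{-1/4}),\qquad\mathbb E[\beta_l^+\mid\mathcal F]=s\psi(b_l/s)+\tilde O(n^{-3/4}).$$
Summing over the $\tilde O(n)$ pairs gives
$$\mathbb E[\bar T_m\mid\mathcal F]=\sum_l\Phi(b_l/s)+\sum_{i<l}E_{il}^+\,\varphi(b_i/s)\,\psi(b_l/s)+\tilde O_1(n^{3/8}).\tag{18}$$

*Averaging.* Replacing $E_{il}^+$ by $Z_{il}^+$ costs $\tilde O(n^{1/4})$. The variables $Z_{il}^+$ are independent given $\mathcal G$. Their coefficients are $\mathcal G$-measurable and bounded, since $b_l<0$. Replacing them by their mean $s/\sqrt{2\pi}$ thus costs $\tilde O_1(1)$.

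Given $\theta$ and the unordered values $y_i$, their labels are uniformly random. The indicators of $i<l$ have mean $1/2$ and are independent for disjoint pairs. The double sum therefore has conditional variance at most $C|R|^3s^2=\tilde O(n^{1/2})$. Up to $\tilde O_1(n^{1/4})$, it equals
$$\frac{s}{2\sqrt{2\pi}}\sum_i\varphi(b_i/s)\sum_l\psi(b_l/s).$$

Put $\rho=m\kappa\varphi(\kappa)$, the density of $m\pi_\kappa$ at zero. Apply Lemma 9 with $\ell=n^{-1/2}\log^Kn$. Recall that $b_i=y_i/\theta$. The test functions have bounded variation uniformly in $\theta$, and their tails beyond $\ell$ are negligible for large $K$. We have $\int_{-\infty}^0\Phi=1/\sqrt{2\pi}$ and $\int_{-\infty}^0\psi=1/4$. Hence, with errors $\tilde O_1(n^{1/3})$,
$$\sum_l\Phi(b_l/s)=\frac{\rho s\theta}{\sqrt{2\pi}},\qquad\sum_i\varphi(b_i/s)=\rho s\theta,\qquad\sum_l\psi(b_l/s)=\frac{\rho s\theta}4.$$
For either sign of $\theta$, we obtain
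$$\mathbb E[\bar T_m\mid\mathcal F]=\frac1{\sqrt{2\pi}}\Big(\rho s\,\theta^++\frac{\rho^2s^3(\theta^+)^2}8\Big)+\tilde O_1(n^{3/8}).$$
Given the first $m$ vertices, the first two moments of $\theta^+$ are $\psi(\kappa)/\kappa$ and $Q(\kappa)/\kappa^2$. Lemma 9 and (1) now yield
$$\mathbb E[\bar T_m\mid a_1,\dots,a_m]=\sqrt n\,H(m/n)+\tilde O_1(n^{3/8}).\tag{19}$$

*Summation.* The variable $\bar T_m$ depends only on the first $m+1$ vertices. Its deviations from the conditional means in (19) are therefore martingale differences. By Lemma 8, their second moments are $\tilde O(n)$, so their sum is $\tilde O_1(n)$. Consequently,
$$T=\sqrt n\sum_{n/\log^2n\le m<n}H(m/n)+\tilde O_1(n^{11/8}).$$
The function $H$ is continuous on $(0,1]$ and tends to zero as $\alpha\to0$. Convergence of the Riemann sums and Markov's inequality complete the proof. ∎

## 7. RELATION TO NUMERICAL EXPERIMENTS

The tests in [3] use uniformly distributed coordinates and a slightly perturbed last coordinate. Our theorems concern the Gaussian counterpart of those tests, and we have not extended them to other distributions. In the Gaussian model, invariance under the scale $\sigma$ and the shift $\delta$ is exact.

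For Wolfe's rule, the proof of Theorem 2 gives, with probability at least $1-\varepsilon$,
$$\frac{\gamma_{k+1}}{\gamma_k}\le1-\frac{c_\varepsilon}{n\,\gamma_k^{1/3}}.$$
This bound is $1-c/n$ in the main part of the run and improves as the error falls. It is consistent with the final acceleration observed in [3].

For the least-index rule, the two terms of $H$ have separate meanings. A new violating vertex brings of order $\sqrt n$ earlier vertices into the basis, which gives the first term. Each of these insertions causes, on average, a bounded number of further insertions with smaller indices, which gives the second. All deeper corrections are of lower order. For $n=2000$, the leading term $c_*n^{3/2}$ is about 7000, while the limiting fraction in Theorem 1 corresponds to an optimal basis of about 1360 vertices.

## REFERENCES

1. J. A. De Loera, J. Haddock, and L. Rademacher, "The Minimum Euclidean-Norm Point in a Convex Polytope: Wolfe's Combinatorial Algorithm Is Exponential," SIAM J. Comput. **49**, 138–169 (2020).
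2. P. Wolfe, "Finding the Nearest Point in a Polytope," Math. Program. **11**, 128–149 (1976).
3. E. A. Nurminskii, "Convergence of the Suitable Affine Subspace Method for Finding the Least Distance to a Simplex," Comput. Math. Math. Phys. **45**, 1915–1922 (2005).
4. K. G. Murty, "Note on a Bard-Type Scheme for Solving the Complementarity Problem," Opsearch **11**, 123–130 (1974).
5. R. G. Bland, "New Finite Pivoting Rules for the Simplex Method," Math. Oper. Res. **2**, 103–107 (1977).
6. Y. Disser and N. Mosis, "Wolfe's Minimum-Norm-Point Method Generalizes the Simplex Method," arXiv:2611.12680 (2026).
7. S. Lacoste-Julien and M. Jaggi, "On the Global Linear Convergence of Frank–Wolfe Optimization Variants," Adv. Neural Inf. Process. Syst. **28** (2015).
8. L. Rademacher and C. Shu, "The Smoothed Complexity of Frank–Wolfe Methods via Conditioning of Random Matrices and Polytopes," arXiv:2009.12685 (2020).
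9. K. H. Borgwardt, *The Simplex Method: A Probabilistic Analysis* (Springer, Berlin, 1987).
10. I. Adler and N. Megiddo, "A Simplex Algorithm Whose Average Number of Steps Is Bounded between Two Quadratic Functions of the Smaller Dimension," J. ACM **32**, 871–895 (1985).
11. M. J. Todd, "Polynomial Expected Behavior of a Pivoting Algorithm for Linear Complementarity and Linear Programming Problems," Math. Program. **35**, 173–192 (1986).
12. D. A. Spielman and S.-H. Teng, "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time," J. ACM **51**, 385–463 (2004).
13. E. Gardner, "The Space of Interactions in Neural Network Models," J. Phys. A **21**, 257–270 (1988).
14. M. Shcherbina and B. Tirozzi, "Rigorous Solution of the Gardner Problem," Commun. Math. Phys. **234**, 383–422 (2003).
15. M. Mézard, "The Space of Interactions in Neural Networks: Gardner's Computation with the Cavity Method," J. Phys. A **22**, 2181–2190 (1989).
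16. G. Cauwenberghs and T. Poggio, "Incremental and Decremental Support Vector Machine Learning," Adv. Neural Inf. Process. Syst. **13** (2001).
17. Y. Gordon, "On Milman's Inequality and Random Subspaces Which Escape through a Mesh in $\mathbb R^n$," Lect. Notes Math. **1317**, 84–106 (1988).
18. N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding Structure with Randomness: Probabilistic Algorithms for Constructing Approximate Matrix Decompositions," SIAM Rev. **53**, 217–288 (2011).
19. R. J. Muirhead, *Aspects of Multivariate Statistical Theory* (Wiley, New York, 1982).
20. C. L. Lawson and R. J. Hanson, *Solving Least Squares Problems* (Prentice-Hall, Englewood Cliffs, 1974).
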